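# A SHORT PROOF OF STONE'S THEOREM ON LOGSPLINE RESPONSE MODELS

Claude

*Autonomous unpublished manuscript*

Let the logarithm of a conditional density be fitted by maximum likelihood, using $JK$ tensor-product B-splines and $n$ observations. Stone (1991) established the existence of the estimate and the rates of convergence of its coefficients when $JK=o(n^{1/2-\varepsilon})$. Here all parts of his theorem are obtained from one deterministic inequality: the squared error of each coefficient is at most a fixed weighted sum of the squared entries of the score. The proof needs no preliminary consistency result, covering argument or Taylor expansion, and it requires only that $JK\log JK=o(n)$. Short proofs are also given of the bound on the approximation error, and of the rates and asymptotic normality of the estimated density, distribution and quantile functions.

*Key words and phrases.* Conditional density, B-splines, maximum likelihood, band matrices, rates of convergence.

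## 1. Discussion of results

We work in the setting of Stone (1991), with the input and response intervals both rescaled to $[0,1]$. Thus $f(y|x)$ is a conditional density, continuous and positive on the unit square. The inputs $x_1,\dots,x_n$ are nonrandom, and the responses $Y_i$ are independent with densities $f(\cdot|x_i)$.

Let $H_1,\dots,H_J$ and $B_1,\dots,B_K$, where $J\ge1$ and $K\ge2$, be the B-spline bases of two spline spaces $\mathscr H$ and $\mathscr S$ on $[0,1]$. The two orders are fixed, and $q$ is the larger one. The knots may vary with $n$, provided that in each space the ratio of the longest knot interval to the shortest stays bounded. The design is required to satisfy
$$
M^{-1}n\int h^2(x)\,dx\le\sum_i h^2(x_i)\le Mn\int h^2(x)\,dx,\qquad h\in\mathscr H,\tag{1}
$$
for some constant $M$ and all large $n$.

Write $\phi(x,y)$ for the vector in $\mathbb R^{JK}$ with entries $\phi_{jk}(x,y)=H_j(x)B_k(y)$, and set
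$$
f_\beta(y|x)=\frac{\exp\beta^t\phi(x,y)}{\int\exp\beta^t\phi(x,y')\,dy'},\qquad\beta\in\mathbb R^{JK}.
$$
The parameter space is $\mathscr B=\{\beta:\sum_k\beta_{jk}=0\text{ for all }j\}$. Let $\hat\beta$ and $\beta^*$ be the maximizers over $\mathscr B$ of $l(\beta)=\sum_i\log f_\beta(Y_i|x_i)$ and $\lambda(\beta)=El(\beta)$. Put $\hat f=f_{\hat\beta}$ and $f^*=f_{\beta^*}$. The conditional distribution functions of $f,\hat f,f^*$ are $F,\hat F,F^*$, and their quantile functions are $Q,\hat Q,Q^*$.

Stone assumes that $JK=o(n^{1/2-\varepsilon})$ for some $\varepsilon>0$. Our standing assumption is the weaker one that
$$
JK\log JK=o(n).\tag{2}
$$
Neither $J$ nor $K$ has to tend to infinity. His Theorem 1, which concerns $\hat\beta-\beta^*$, is stated and proved under (2) in Section 2. That section also contains a proof of the bound
$$
\|\log f-\log f^*\|_\infty=O(\delta),\qquad\text{where }\ \delta=\min_{\beta\in\mathbb R^{JK}}\|\log f-\beta^t\phi\|_\infty,\tag{3}
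$$
which the original argument takes from Stone (1989). By (3), the differences $f-f^*$, $F-F^*$ and $Q-Q^*$ are uniformly $O(\delta)$.

In Section 3 we deduce that, for any given $x$ and $y$,
$$
\hat f(y|x)-f^*(y|x)=O_P\big(\sqrt{JK/n}\big),\tag{4}
$$
$$
\int[\hat f(y|x)-f^*(y|x)]^2\,dy=O_P(JK/n),\tag{5}
$$
$$
\|\hat f-f^*\|_\infty=O_P\big(\sqrt{JK(\log JK)/n}\big).\tag{6}
$$
The remaining results use the condition
$$
JK^2(\log JK)^2=o(n),\tag{7}
$$
which is also implied by Stone's assumption. Under (7), for any given $x$,
$$
\sup_y|\hat F(y|x)-F^*(y|x)|+\sup_p|\hat Q(p|x)-Q^*(p|x)|=O_P\big(\sqrt{J/n}\big).\tag{8}
$$
Suppose in addition that $J,K\to\infty$. Let $\eta^*$ be $f^*(y|x)$, or $F^*(y|x)$ with $0<y<1$, or $Q^*(p|x)$ with $0<p<1$. Let $\hat\eta$ be its estimate, and let ASD and SE be the asymptotic standard deviation and standard error given by the delta method. In Section 4 we show that, uniformly in $x$, the ratio $\mathrm{SE}/\mathrm{ASD}$ tends to one in probability and $(\hat\eta-\eta^*)/\mathrm{ASD}$ and $(\hat\eta-\eta^*)/\mathrm{SE}$ are asymptotically standard normal.

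The weaker conditions admit less smooth densities. Suppose that $\delta=O(J^{-p_1}+K^{-p_2})$ with $p_1,p_2>0$, and let $\bar p$ be the harmonic mean of $p_1$ and $p_2$. Taking $J^{p_1}$ and $K^{p_2}$ of order $n^{\bar p/(2\bar p+2)}$ gives the pointwise and $L_2$ rate $n^{-\bar p/(2\bar p+2)}$ for $\hat f-f$. Replacing $n$ by $n/\log n$ gives the uniform rate. Stone's restriction $\bar p>1$ is no longer needed. Similarly, taking $J^{p_1}$ and $K^{p_2}$ of order $n^{p_1/(2p_1+1)}$ gives the rate $n^{-p_1/(2p_1+1)}$ for $\hat F-F$ and $\hat Q-Q$ whenever $p_2>1$.

The original proof of Theorem 1 uses seventeen lemmas in addition to (3). It locates $\hat\beta$ by a covering argument, sharpens the resulting Euclidean bound, analyzes a linear approximation to $\hat\beta$, and controls the remainder through third derivatives. Barron and Sheu (1991), Stone (1994) and, most generally, Huang (2001) use concavity to obtain existence and $L_2$-type rates in such models. Those results correspond to parts (a) and (d) of the theorem, and do not give the rates for individual coefficients. Local results are available for least squares [Huang (2003)] and for M-estimates of regression functions [Cattaneo, Feng and Shigida (2024)]. In those problems there is no normalizing integral. For spline bases the latter work also requires the squared dimension to be $o(n)$, up to logarithmic factors.

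The proof below writes the likelihood equation exactly as $A(\hat\beta-\beta^*)=Z$, where $Z$ is the normalized score. The matrix $A$ depends on $\hat\beta$, but the inverses of all matrices that can arise are controlled by a single nonrandom matrix (Lemma 2). The dependence of $A$ on the data is therefore harmless, and each bound on $Z$ passes directly to $\hat\beta-\beta^*$. This observation replaces all four stages of the original proof.

Several ingredients are borrowed. The eigenvalue bounds in Lemma 1(a) are essentially Lemma 11 of Stone (1991). The proof of Lemma 1(b) is the standard one for band matrices [see Demko, Moss and Smith (1984)]. Decay estimates of this kind underlie the uniform bounds for spline projections in de Boor (1976). Stone (1989) extended those bounds in order to prove (3), and his paper is the closest precursor of Lemma 2. Brouwer's theorem was applied to likelihood equations by Aitchison and Silvey (1958) and, in the maximum norm, by Ravikumar, Wainwright, Raskutti and Yu (2011). Hillar and Wibisono (2013) use a maximum-norm bound on the inverse of an averaged information matrix for random graph models. Localization by slowly varying functions, as in Lemma 3, is familiar from finite element analysis [see Nitsche and Schatz (1974)]. In Sections 3 and 4, the linear approximation, the use of a dyadic decomposition, the lower bounds on the gradients and the reduction of quantiles to distribution functions follow Stone (1991). No lemma from the statistical papers just cited is assumed.

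## 2. Parameter estimation

Let $|\cdot|$ and $|\cdot|_\infty$ be the Euclidean and maximum norms. The indices in (b) and (c) below may be any nonrandom functions of $n$.

**THEOREM 1.** *Suppose that (1) and (2) hold. Then:*

(a) *with probability tending to one, $\hat\beta$ exists and is unique;*

(b) $\hat\beta_{jk}-\beta^*_{jk}=O_P(\sqrt{JK/n})$;

(c) $K^{-1}\sum_k(\hat\beta_{jk}-\beta^*_{jk})^2=O_P(JK/n)$;

(d) $|\hat\beta-\beta^*|^2=O_P(J^2K^2/n)$;

(e) $|\hat\beta-\beta^*|_\infty=O_P(\sqrt{JK(\log JK)/n})$.

Set $N=JK$. For indices $a=(j,k)$ and $a'=(j',k')$, put $d(a,a')=|j-j'|+|k-k'|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, the data, the indices or the point $(x,y)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to such constants. We take $n$ large enough for (1) to hold.

The only facts about B-splines that we need are the following [see de Boor (1976, 1978)]. The $B_k$ are nonnegative and have sum one. Each vanishes outside an interval of length at most $C/K$, and $B_kB_{k'}=0$ when $|k-k'|\ge q$. Moreover,
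$$
\int\Big(\sum_k\theta_kB_k\Big)^2dy\asymp K^{-1}\sum_k\theta_k^2.\tag{9}
$$
The same statements hold for the $H_j$, with $J$ in place of $K$.

Define a measure $\nu$ by $\int g\,d\nu=(N/n)\sum_i\int g(x_i,y)\,dy$. Then
$$
\int(\tau^t\phi)^2d\nu\asymp|\tau|^2\quad\text{for }\tau\in\mathbb R^N,\qquad\int\phi_a\,d\nu\lesssim1.\tag{10}
$$
The first relation follows from (1) and (9). It implies the second, because $\phi_a\le(\sum_{d(a,a')<2q}\phi_{a'})^2$.

Call a measurable function $w$ on the unit square a *weight* if $R^{-1}\le w\le R$. Constants may depend on $R$, which in our estimates will be independent of $n$ and of the data. For a weight $w$, set
$$
m_w(x)=\frac{\int\phi w\,dy}{\int w\,dy},\qquad\psi_w=w(\phi-m_w),\qquad A_w=\int\phi\,\psi_w^t\,d\nu.
$$
Directly from these definitions,
$$
A_w=G_w-L_w,\qquad\text{where }\ G_w=\int\phi\phi^tw\,d\nu,\quad L_w=\int m_wm_w^tw\,d\nu,\tag{11}
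$$
$$
\tau^tA_w\tau=\min_h\int[\tau^t\phi-h(x)]^2w\,d\nu,\tag{12}
$$
$$
0\le m_{w,jk}(x)\lesssim H_j(x)/K.\tag{13}
$$
The minimum in (12) is over all functions of $x$. By (10) and (13), the $(a,a')$ entry of $L_w$ is $O(1/K)$, and it vanishes when $|j-j'|\ge q$.

Let $\Pi$ be the orthogonal projection onto $\mathscr B^\perp$, so that $(\Pi\tau)_{jk}=K^{-1}\sum_{k'}\tau_{jk'}$. Since $\psi_w$ takes its values in $\mathscr B$ and $A_w$ is symmetric, $\Pi A_w=A_w\Pi=0$.

**LEMMA 1.** *There is a $\rho\in(0,1)$, independent of $n$, such that the following hold uniformly over weights $w$.*

(a) *The eigenvalues of $G_w$ and $A_w+\Pi$ lie in a fixed interval $[c,C]$. In particular, $A_w$ has an inverse $A_w^-$ as an operator on $\mathscr B$.*

(b) *The $(a,a')$ entry of $G_w^{-1}$ is $O(\rho^{d(a,a')})$. The $K\times K$ block of $(A_w+\Pi)^{-1}$ in position $(j,j')$ has operator norm $O(\rho^{|j-j'|})$.*

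PROOF. The bounds for $G_w$ and the upper bound for $A_w+\Pi$ follow from (10) and (12). If $\sum_k\theta_k=0$ and $h$ is a number, then $\sum_k(\theta_k-h)^2\ge\sum_k\theta_k^2$. Hence (9) gives $\int(\tau^t\phi-h)^2dy\gtrsim\int(\tau^t\phi)^2dy$ for $\tau\in\mathscr B$ and every $x$. By (10) and (12), $\tau^tA_w\tau\gtrsim|\tau|^2$ on $\mathscr B$. This proves (a).

Let $T$ be either matrix, and take $c<C$. Then $T^{-1}=C^{-1}\sum_{r\ge0}(\mathrm{Id}-T/C)^r$, and the $r$th power has norm at most $(1-c/C)^r$. For $T=G_w$, its $(a,a')$ entry is zero unless $d(a,a')\le2qr$. For $T=A_w+\Pi$, its $(j,j')$ block is zero unless $|j-j'|\le qr$. Summing the remaining terms gives (b), with $\rho=(1-c/C)^{1/(2q)}$. □

**LEMMA 2.** *There is a nonnegative matrix $W$, whose row sums are at most a constant $C_0$, with the following property. If $w$ is any weight, $\tau\in\mathscr B$ and $A_w\tau=b$, then*
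$$
\tau_a^2\le\sum_{a'}W_{aa'}b_{a'}^2\qquad\text{for all }a.
$$

PROOF. Write $\tau_j=(\tau_{j1},\dots,\tau_{jK})$, and define $b_j$ likewise. Since $(A_w+\Pi)\tau=b$, Lemma 1(b) gives $|\tau_j|\lesssim\sum_{j'}\rho^{|j-j'|}|b_{j'}|$. By the bound on the entries of $L_w$ and the Schwarz inequality,
$$
(L_w\tau)_a^2\lesssim K^{-1}\sum_{|j'-j|<q}|\tau_{j'}|^2\lesssim\sum_{a'}U_{aa'}b_{a'}^2,\qquad U_{aa'}=K^{-1}\rho^{|j-j'|}.
$$
By (11), $\tau=G_w^{-1}(b+L_w\tau)$. So Lemma 1(b) and the Schwarz inequality also give
$$
\tau_a^2\lesssim\sum_{a'}V_{aa'}\big[b_{a'}^2+(L_w\tau)_{a'}^2\big],\qquad V_{aa'}=\rho^{d(a,a')}.
$$
Both $U$ and $V$ have bounded row sums, and neither depends on $w$. Take $W=CV(\mathrm{Id}+U)$. □

We now connect these matrices with the model. Since the $\phi_a$ are nonnegative with sum one,
$$
\|\log f_\beta-\log f_{\beta'}\|_\infty\le2|\beta-\beta'|_\infty.\tag{14}
$$
Let $w=\int_0^1f_\beta^{\,u}f_{\beta'}^{\,1-u}\,du$ be the logarithmic mean of $f_\beta$ and $f_{\beta'}$, which lies between them. For some function $h$,
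$$
f_\beta-f_{\beta'}=w\log(f_\beta/f_{\beta'})=w\,[(\beta-\beta')^t\phi-h(x)].
$$
The left side has integral zero in $y$, so $h=(\beta-\beta')^tm_w$. We thus have the exact identities
$$
f_\beta-f_{\beta'}=\psi_w^t(\beta-\beta'),\qquad\int\phi\,(f_\beta-f_{\beta'})\,d\nu=A_w(\beta-\beta').\tag{15}
$$

The gradient of $l$ is $\sum_i\phi(x_i,Y_i)-(n/N)\int\phi f_\beta\,d\nu$, which belongs to $\mathscr B$. Its Hessian is $-(n/N)A_{f_\beta}$. Hence $l$ and $\lambda$ are strictly concave on $\mathscr B$, and a point of $\mathscr B$ maximizes either function exactly when the corresponding gradient vanishes there. The equation for $\beta^*$ is therefore
$$
\int\phi\,(f^*-f)\,d\nu=0.\tag{16}
$$

**LEMMA 3.** *The maximizer $\beta^*$ exists, $\|\log f^*\|_\infty\lesssim1$, and (3) holds.*

This nonrandom statement is the starting point of Stone (1991). We prove it at the end of the section.

PROOF OF THEOREM 1. Let
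$$
Z=\frac Nn\sum_i[\phi(x_i,Y_i)-E\phi(x_i,Y_i)]\in\mathscr B.
$$
Each $Z_a$ is a sum of independent centered terms bounded by $N/n$. Its variance is at most $(N/n)\int\phi_a^2f\,d\nu\lesssim N/n$. Bernstein's inequality gives, for $0<t\le1$,
$$
P(|Z_a|>t)\le2\exp\Big(-\frac{t^2}{2\operatorname{var}Z_a+2Nt/(3n)}\Big)\le2e^{-cnt^2/N}.
$$
Summing over $a$ and using (2), we find that
$$
\max_aEZ_a^2\lesssim N/n,\qquad|Z|_\infty=O_P\big(\sqrt{N(\log N)/n}\big)=o_P(1).\tag{17}
$$

Let $\mathscr D=\{\Delta\in\mathscr B:|\Delta|_\infty\le1\}$. For $\Delta\in\mathscr D$, let $w(\Delta)$ be the logarithmic mean of $f_{\beta^*+\Delta}$ and $f^*$. By (14) and Lemma 3, these functions are weights with a common $R$. By (15) and (16), $\beta^*+\Delta$ maximizes $l$ if and only if $A_{w(\Delta)}\Delta=Z$.

The event $\Omega=\{C_0|Z|_\infty^2\le1\}$ has probability tending to one. On $\Omega$, Lemma 2 shows that the continuous map $\Delta\mapsto A_{w(\Delta)}^-Z$ takes the compact convex set $\mathscr D$ into itself. By Brouwer's theorem it has a fixed point. This proves (a).

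Applied at the fixed point, Lemma 2 says that
$$
(\hat\beta_a-\beta_a^*)^2\le\sum_{a'}W_{aa'}Z_{a'}^2\qquad\text{on }\Omega.\tag{18}
$$
The second part of (17) now gives (e). Since $W$ is nonrandom, the first part gives
$$
\max_aE\big[(\hat\beta_a-\beta_a^*)^2\,1_\Omega\big]\lesssim N/n,\tag{19}
$$
and (b), (c) and (d) follow from Markov's inequality. □

PROOF OF LEMMA 3. For $g=\log f_\beta$, write $\bar g(x)=\int g\,dy$. Since $\int g^+dy\le\int e^gdy=1$, we have
$$
-\int fg\,dy\ge c\int|g|\,dy-C\ge\frac c2\int|g-\bar g|\,dy-C.
$$
By Lemma 1(a) with $w=1$, the quantity $\int|g-\bar g|\,d\nu$ is a norm in $\beta\in\mathscr B$. So $\lambda(\beta)\to-\infty$ as $|\beta|\to\infty$ in $\mathscr B$, and $\beta^*$ exists.

Now let $g=\log f^*$, $s=g-\bar g$ and $u=f^*-f$. The function $s$ differs from $(\beta^*)^t\phi$ by a member of $\mathscr H$. Hence $s=\gamma^t\phi$ and $f^*=f_\gamma$ for some $\gamma\in\mathbb R^N$. We have
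$$
\int u\phi_a\,d\nu=0,\qquad\int|u|\phi_a\,d\nu\le2\int f\phi_a\,d\nu\lesssim1,\qquad ug\ge c|g|-C.\tag{20}
$$
The first two relations come from (16) and (10). The third holds because $ug=(e^g-f)g$ and $f$ is bounded away from zero and infinity.

To bound the coefficient $\gamma_{j_0k_0}$, we localize near it. For small $\varepsilon>0$, put
$$
\omega_1(x)=\sum_je^{-\varepsilon|j-j_0|}H_j(x),\qquad\omega_2(y)=\sum_ke^{-\varepsilon|k-k_0|}B_k(y).
$$
Let $\omega$ be either $\omega_1$ or $\omega_1\omega_2$. Then $\omega=\sum_az_a\phi_a$, where $0<z_a\le e^{\varepsilon d(a,a')}z_{a'}$. The constants below do not depend on $\varepsilon$. Since $\gamma=G_1^{-1}\int\phi s\,d\nu$, Lemma 1(b) shows that, when $e^\varepsilon\le\rho^{-1/2}$,
$$
\sum_az_a|\gamma_a|\lesssim\sum_{a,a'}z_{a'}\rho^{d(a,a')/2}\int\phi_{a'}|s|\,d\nu\lesssim\int\omega|s|\,d\nu.\tag{21}
$$
Wherever $\phi_a>0$, the value of $\omega$ is an average of numbers $z_{a'}$ with $d(a,a')<2q$, so $|\omega-z_a|\lesssim\varepsilon z_a$. By (20) and (21),
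$$
\Big|\int\omega us\,d\nu\Big|=\Big|\sum_a\gamma_a\int(\omega-z_a)u\phi_a\,d\nu\Big|\lesssim\varepsilon\int\omega|s|\,d\nu.\tag{22}
$$
We use (22) twice, with $\varepsilon$ a constant small enough for its right side to be absorbed.

First take $\omega=\omega_1$. For each $x$ we have $\int us\,dy=\int ug\,dy$ and $\int|s|\,dy\le2\int|g|\,dy$. So (20) and (22) give
$$
\int\omega_1|\bar g|\,d\nu\le\int\omega_1|g|\,d\nu\lesssim\int\omega_1\,d\nu.
$$
Next take $\omega=\omega_1\omega_2$. By Jensen's inequality $\bar g\le0$, and hence
$$
us=ug+u|\bar g|\ge ug-f|\bar g|\ge c|s|-C(1+|\bar g|).
$$
Combining this with (22) and the preceding display, we obtain
$$
\int\omega|s|\,d\nu\lesssim\int\omega_2\,dy\int\omega_1(1+|\bar g|)\,d\nu\lesssim\int\omega\,d\nu\lesssim\sum_az_a\lesssim\varepsilon^{-2}.
$$
As $z_{j_0k_0}=1$, (21) now bounds $|\gamma_{j_0k_0}|$ by a constant, for every $(j_0,k_0)$. By (14) with $\beta'=0$, $\|\log f^*\|_\infty\le2|\gamma|_\infty\lesssim1$.

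Finally, let $\beta$ attain the minimum in (3). Then $\|\log f-\log f_\beta\|_\infty\le2\delta\le2\|\log f\|_\infty$. Subtracting $\Pi\beta$ does not change $f_\beta$, so we may take $\beta\in\mathscr B$. By (15) and (16), there is a weight $w$ such that $A_w(\beta^*-\beta)=\int\phi\,(f-f_\beta)\,d\nu$. The entries of the right side are $O(\delta)$ by (10). Lemma 2 gives $|\beta^*-\beta|_\infty\lesssim\delta$, and (3) follows from (14). □

## 3. Functional estimation

We turn to (4)–(6) and (8). Statements involving $\hat\beta$ refer to the event $\Omega$. Write $\Delta=\hat\beta-\beta^*$, and let a subscript $*$ indicate the weight $f^*$.

Put $\kappa_{jk}(x,y)=H_j(x)[B_k(y)+1/K]$. Then $\sum_a\kappa_a=2$ and $\int\kappa_{jk}\,dy\lesssim H_j(x)/K$. The definition of $\psi_w$ shows that, for weights $w$ and $w'$,
$$
|\psi_{w,a}|\lesssim\kappa_a,\qquad|\psi_{w,a}-\psi_{w',a}|\lesssim\|w-w'\|_\infty\,\kappa_a.\tag{23}
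$$
By (15) and the Schwarz inequality, $(\hat f-f^*)^2\lesssim\sum_a\kappa_a\Delta_a^2$. Thus (19) yields (4) and (5), and Theorem 1(e) yields (6).

The faster rate in (8) is due to cancellation. To capture it we introduce the linear statistic $\xi=A_*^-Z$.

**LEMMA 4.** $\|\hat f-f^*-\psi_*^t\xi\|_\infty=O_P(N(\log N)/n)$. *Under (7), this is $o_P(\sqrt{J/n})$.*

PROOF. Let $w=w(\Delta)$ and $e=(\psi_w-\psi_*)^t\Delta$. Since $\|w-f^*\|_\infty\le\|\hat f-f^*\|_\infty\lesssim|\Delta|_\infty$, (23) gives $\|e\|_\infty\lesssim|\Delta|_\infty^2$. Also,
$$
A_*(\xi-\Delta)=(A_w-A_*)\Delta=\int\phi\,e\,d\nu,
$$
so $|\xi-\Delta|_\infty\lesssim|\Delta|_\infty^2$ by (10) and Lemma 2. By (15), $\hat f-f^*-\psi_*^t\xi=e+\psi_*^t(\Delta-\xi)$. Now apply (23) and Theorem 1(e). □

**LEMMA 5.** *Let $v=v_n\in\mathscr B$ be nonrandom, and set $\sigma^2(v)=(N/n)\,v^tA_*^-v$.*

(a) $\sigma^2(v)\asymp N|v|^2/n$ *and* $E(v^t\xi)^4\lesssim(N|v|^2/n)^2$.

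(b) *If $v\ne0$ and $\delta\to0$, then $v^t\xi/\sigma(v)$ is asymptotically standard normal.*

PROOF. The first assertion follows from Lemma 1(a). Put $\tau=A_*^-v$, so that $|\tau|\asymp|v|$. Then $v^t\xi=\tau^tZ$ is a sum of independent centered terms bounded by $b=2N|\tau|/n$. Its variance is $s^2=(N/n)\tau^tA_f\tau\asymp N|v|^2/n$, so $b^2\lesssim(N/n)s^2$. Its fourth moment is at most $3s^4+b^2s^2$, which proves (a).

In (b), $b/s\to0$, so Lindeberg's theorem applies to $v^t\xi/s$. By (3), $f/f^*\to1$ uniformly. Hence, by (12), $s^2/\sigma^2(v)=\tau^tA_f\tau/\tau^tA_*\tau\to1$. □

Fix $x$ and set $\Gamma_w(y)=\int_0^y\psi_w(x,y')\,dy'\in\mathscr B$. By (23), the entries of $\Gamma_*(y)-\Gamma_*(y')$ are $O(1/K)$, and the sum of their absolute values is $O(|y-y'|)$. Consequently,
$$
|\Gamma_*(y)-\Gamma_*(y')|^2\lesssim|y-y'|/K.\tag{24}
$$
The process $S(y)=\Gamma_*(y)^t\xi$ is continuous and vanishes at zero. By (24) and Lemma 5(a), $E[S(y)-S(y')]^4\lesssim(J/n)^2|y-y'|^2$. Expanding $y$ in base two, as in Kolmogorov's continuity theorem, we get
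$$
E\sup_y|S(y)|\le\sum_{r\ge1}\Big(\sum_{i=1}^{2^r}E\big[S(i2^{-r})-S((i-1)2^{-r})\big]^4\Big)^{1/4}\lesssim\sqrt{J/n}\,\sum_{r\ge1}2^{-r/4}.
$$
Together with Lemma 4, this proves the part of (8) concerning $\hat F$. The part concerning $\hat Q$ follows, because at $\hat y=\hat Q(p|x)$,
$$
|\hat y-Q^*(p|x)|\,\inf f^*\le|F^*(\hat y|x)-p|=|F^*(\hat y|x)-\hat F(\hat y|x)|.
$$

## 4. Asymptotic normality

Assume now that (7) holds and that $J,K\to\infty$. Then $\delta\to0$, as one sees by taking $\beta_a$ to be the value of $\log f$ at a point where $\phi_a>0$. We let $x$ depend arbitrarily on $n$, so that the conclusions are uniform in $x$. In the case of the density, $y$ may depend on $n$ as well.

Write $y^*=Q^*(p|x)$ and $\hat y=\hat Q(p|x)$. For the density, the distribution function and the quantile, the delta method uses the respective vectors
$$
v^*=\psi_*(x,y),\qquad v^*=\Gamma_*(y),\qquad v^*=-\Gamma_*(y^*)/f^*(y^*|x).
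$$
Define $\hat v$ in the same way from $\hat f$ and $\hat y$. Since the information matrix at $\beta$ is $(n/N)A_{f_\beta}$, the formulas of Stone (1991) become
$$
\mathrm{ASD}^2=\frac Nn(v^*)^tA_*^-v^*=\sigma^2(v^*),\qquad\mathrm{SE}^2=\frac Nn\,\hat v^tA_{\hat f}^-\hat v.
$$
By (3) and (6), $f^*$ and $\hat f$ converge uniformly to the continuous positive function $f$, the latter in probability. By (8), $\hat y-y^*=o_P(1)$. Hence
$$
\hat f(y'|x)/f^*(y^*|x)=1+o_P(1)\quad\text{uniformly for }y'\text{ between }y^*\text{ and }\hat y.\tag{25}
$$

**LEMMA 6.** *For large $n$, $|v^*|\gtrsim1$ in the case of the density, and $|v^*|\gtrsim K^{-1/2}$ in the other two cases. In all three cases, $|\hat v-v^*|=o_P(|v^*|)$.*

PROOF. The vector $\phi(x,y)$ has at most $q^2$ nonzero entries, and they sum to one. So $|\phi|\ge1/q$, while $|m_*|\lesssim K^{-1/2}$ by (13). This gives the first lower bound.

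Let $y$ stay in a compact subinterval of $(0,1)$, as $y^*$ does. If $B_k$ vanishes on $[0,y]$, then $\Gamma_{*,jk}(y)=-F^*(y|x)\,m_{*,jk}(x)$. These $B_k$ sum to one on $[y+C/K,1]$. The corresponding entries of $\Gamma_*(y)$, for all $j$, therefore have sum at most
$$
-F^*(y|x)\,[1-F^*(y+C/K\,|\,x)]\le-c.
$$
At most $qK$ of them are nonzero, so $|\Gamma_*(y)|\gtrsim K^{-1/2}$. This gives the other two lower bounds.

By (6) and (23), $|\psi_{\hat f}-\psi_*|=o_P(1)$ and $|\Gamma_{\hat f}-\Gamma_*|=o_P(K^{-1/2})$, uniformly in $y$. This proves the last assertion in the first two cases. For the quantile, use also (25) and the bound $|\Gamma_*(\hat y)-\Gamma_*(y^*)|=o_P(K^{-1/2})$, which follows from (24). □

By Lemmas 5(a) and 6, $\mathrm{ASD}\gtrsim\sqrt{J/n}$. For the density and the distribution function, Lemma 4 therefore gives
$$
\hat\eta-\eta^*=(v^*)^t\xi+o_P(\mathrm{ASD}).\tag{26}
$$
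For the quantile, (25) shows that
$$
F^*(y^*|x)-\hat F(y^*|x)=\int_{y^*}^{\hat y}\hat f(y'|x)\,dy'=[1+o_P(1)]\,f^*(y^*|x)\,(\hat y-y^*).
$$
By Lemma 4 the left side is $-\Gamma_*(y^*)^t\xi+o_P(\sqrt{J/n})$, and by Lemma 5(a), $(v^*)^t\xi=O_P(\mathrm{ASD})$. So (26) holds in this case too. Lemma 5(b) now shows that $(\hat\eta-\eta^*)/\mathrm{ASD}$ is asymptotically standard normal.

By (6) and (12), the quadratic form of $A_{\hat f}$ lies between $1-o_P(1)$ and $1+o_P(1)$ times that of $A_*$. The same is then true of their inverses on $\mathscr B$. With Lemmas 1(a) and 6, this gives $\mathrm{SE}/\mathrm{ASD}=1+o_P(1)$. Hence $(\hat\eta-\eta^*)/\mathrm{SE}$ is asymptotically standard normal as well.
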